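# How long do exact counts stay private under partial knowledge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact count can be differentially private against an attacker who is unsure about enough records. But counts are rarely published only once. A service reports on the same users every day, and what a user does today depends on what she did before.

We determine how long this can continue. Suppose that $n$ independent users each produce one bit per day, and that both values always have probability at least $\lambda$ given the user's past. Earlier results give privacy for $\Theta(\log n)$ days. We prove that the true horizon is $(1+o(1))(\ln n)^2/(4\Gamma)$, where $\Gamma$ is an explicit integral depending on $\lambda$. Shortly before this horizon, entire histories are protected with vanishing $\varepsilon$ and negligible $\delta$. Shortly after it, a linear attack can succeed with probability tending to one. The main ingredient is that the least variance of a normalized weighted sum of $d$ Santha–Vazirani bits is $e^{-2\sqrt{\Gamma d}+O(\log d)}$.

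We also identify stronger assumptions that make the horizon polynomial. Without them, over long periods, no mechanism improves on the accuracy of ordinary differential privacy by more than a logarithmic factor.

## 1 Introduction

Differential privacy (DP) protects a record against an attacker who knows all the others. Desfontaines, Mohammadi, Krahmer and Basin [DMKB19] study attackers with only partial knowledge. They show that an exact count is private when $n$ of the other bits are independent, unknown, and equal to 1 with probabilities in $[\lambda,1-\lambda]$. The appeal of this assumption is that the publisher needs no model of the data, only a floor on the attacker's uncertainty.

Consider now a service that publishes, every evening, how many of its users were active. Suppose the same floor holds every day: even someone who has seen a user's whole past cannot predict her next bit with confidence above $1-\lambda$. Then each count hides that day's bits when it is published, and each day brings fresh randomness from every user. For how many days does the sequence of counts remain private?

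This scenario is raised in [DMKB19, Section 4.1 and Example 9]. Treating $d$ days as one query with $2^d$ options, as suggested there, gives privacy for about $\ln n/\ln(1/\lambda)$ days. If the days were independent, the answer would be of order $n$. We show that neither is the truth.

### 1.1 Approach and contributions

Fix $\lambda\in(0,1/2)$ and let
$$\Gamma=\int_0^{\ln\frac{1-\lambda}{\lambda}}-\ln\!\big(\lambda e^{x}+(1-\lambda)e^{-x}\big)\,\frac{dx}{x}.\tag{1}$$
For instance, $\Gamma\approx0.97$ for $\lambda=0.1$, and $\Gamma\approx0.28$ for $\lambda=0.25$.

First, we determine how predictable a weighted sum of unpredictable bits can be. A user can spend later days correcting the randomness of earlier ones. Over $d$ days she can reduce the variance to $e^{-2\sqrt{\Gamma d}}$, up to polynomial factors, and no further (Theorem 1).

Second, we show that this variance governs privacy against all attacks, linear or not. For $\varepsilon\le1$ and $\delta$ small compared with $\varepsilon^2$, the number of unknown users needed to hide $d$ days is
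$$e^{2\sqrt{\Gamma d}}\cdot\frac{\ln(1/\delta)}{\varepsilon^2},$$
up to factors polynomial in $d$ (Theorems 2 and 3). This locates the horizon, including its leading constant (Corollary 1).

Third, we show how the horizon depends on the assumption (Theorems 4 and 5, summarized in Table 1).

Fourth, we show that past the horizon the assumption is of little use to any mechanism, noisy or not (Theorem 6).

| Each bit is uncertain given… | Horizon in days |
|---|---|
| the user's past | $(1+o(1))(\ln n)^2/(4\Gamma)$ |
| the past, and users remember $C\ln n$ days ($C$ large) | $\Theta(\log^2 n)$ |
| the user's past and future | $\Theta(\sqrt n)$ |
| the past, and users remember $O(1)$ days | $\Theta(n)$ |

*Table 1: Horizons for fixed $\lambda$, $\varepsilon$ and $\delta$.*

### 1.2 Related work

Privacy from the attacker's uncertainty goes back to [Dua09, BBG+11, BGKS13], with explicit bounds for single sums in [GK17, DMKB19]. Existing composition results rely on fresh records between queries [BBG+11], or answer each query on a separate subsample [BR26]. The composition theorem of [DMKB19] allows dependent queries, but for daily counts it charges a dependency term that does not decrease with $n$. Bounds from shuffling [BBGN19, FMT21] protect the histogram of whole histories, so they need exponentially many users in $d$. We know of no earlier guarantee in our setting beyond $O(\log n)$ days, and no earlier attack within $n^{o(1)}$ days. Tracing attacks on exact counts [DSS+15] use at least linearly many attributes. Work on temporal correlations [SWC17, CYXX17] concerns mechanisms that add noise.

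Our assumption says that each history is a Santha–Vazirani source [SV86]. The two-sided variant is from [RVW04]. These sources appear in DP as a lower-bound tool [MMP+10] and as imperfect coins [DLMV12]. Anti-concentration for weak sources is known in most directions [RY18], whereas we need the worst direction.

Several of our tools are borrowed. With equal weights, the user of Example 1 is Efron's biased coin [Efr71]. The integration over scales in Theorem 1 is modeled on Newman's lower bound for rational approximation of $|x|$ [New64], and our optimal weights resemble the tapered pole clustering of [TNW21]. Deducing approximate shift invariance from slow entropy growth is a technique from random walks [EK10, BDKY15]. Lemma 5 combines Mineka's decomposition [Min73] with the binomial mechanism [DKM+06].

### 1.3 Background on existing definitions

We write $U\approx_{\varepsilon,\delta}U'$ if $\mathbb P[U\in E]\le e^\varepsilon\,\mathbb P[U'\in E]+\delta$ for every event $E$, and likewise with $U$ and $U'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if this relation holds between its outputs on any two databases that differ in one record.

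**Definition 1** (Active partial knowledge DP [DMKB19]). Let $\Theta$ be a family of joint distributions of a database $D$ and background knowledge $B$. A mechanism $\mathcal M$ is *$(\Theta,\varepsilon,\delta)$-APKDP* if
$$\mathcal M(D)_{\mid B=\hat B,\,D(i)=x}\ \approx_{\varepsilon,\delta}\ \mathcal M(D)_{\mid B=\hat B,\,D(i)=x'}$$
under every distribution in $\Theta$, whenever both conditioning events have positive probability.

A test that errs with probability at most $\eta$ under each of the two hypotheses forces
$$\delta\ge1-(1+e^\varepsilon)\eta.\tag{2}$$

We write $\mathrm{TV}$ for total variation distance and $h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ for squared Hellinger distance. We use the standard facts that $\mathrm{TV}^2\le h^2\le\mathrm{KL}$, and that $h^2$ is jointly convex and subadditive over product distributions. We write $x_+=\max(x,0)$. The letters $C$ and $c$ denote positive constants that depend only on $\lambda$ and may change between occurrences.

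## 2 Unpredictable histories

In this section we define the model, show how a user can cancel her own randomness, and determine how far this cancellation can go.

### 2.1 The model

**Definition 2** (Unpredictable history). A random $X\in\{0,1\}^d$ is *unpredictable* if $\lambda\le\mathbb P[X_t=1\mid X_1,\dots,X_{t-1}]\le1-\lambda$ for every $t$ and every past.

Let $\Theta_{n,d}$ consist of the distributions in which the records are independent unpredictable histories, possibly with different laws, and $B$ reveals all records except $n+1$ fixed ones. One of these is the target, and we call the other $n$ the *crowd*. A mechanism is *$(\varepsilon,\delta)$-private* if it is $(\Theta_{n,d},\varepsilon,\delta)$-APKDP.

The daily counts are $\mathcal M_d(D)=\sum_iD(i)\in\mathbb Z^d$. Known records only translate this output, so the active and passive attackers of [DMKB19] are equivalent for $\mathcal M_d$. Unpredictable histories have full support. Hence, if $S$ is the sum of the crowd's histories, $\mathcal M_d$ is private exactly when
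$$S\approx_{\varepsilon,\delta}S+w\quad\text{for every crowd and every }w\in\{-1,0,1\}^d.$$

Appending a fair coin to each history shows that privacy for $d+1$ days implies privacy for $d$ days. The *horizon* is the largest $d$ for which $\mathcal M_d$ is private.

It is convenient to use signs $\xi_t=2X_t-1$. Throughout, $Y_1,Y_2,\dots$ are independent signs with $\mathbb P[Y_t=1]=\lambda$.

**Example 1** (Balancing user). Fix weights $a_1,\dots,a_d>0$. The user keeps a balance $R_t=\sum_{s\le t}a_s\xi_s$ and tries to steer it toward zero. She sets $\xi_t=\sigma_tY_t$, where $\sigma_t$ is the sign of $R_{t-1}$, or a fresh fair sign if $R_{t-1}=0$. Her history is unpredictable, and the law of $\xi$ is symmetric under $\xi\mapsto-\xi$.

If the weights decrease slowly, $R_d$ is usually far smaller than $a_1$. A crowd of such users then adds little noise to the weighted sum of the counts, while the target's first bit contributes $a_1$.

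### 2.2 Reduction to independent signs

The balancing user fails when a run of bad luck outweighs all her remaining days. The following quantity measures this risk. For $a\in\mathbb R^d$, let
$$W_t=\sum_{s=t}^d|a_s|Y_s,\qquad V(a)=\max_{t\le d}\ \mathbb E\big[(W_t)_+^2\big],$$
with $W_{d+1}=0$. No unpredictable user does much better than the balancing one.

**Lemma 1.** Every unpredictable history satisfies $\operatorname{Var}\langle a,\xi\rangle\ge V(a)$. For positive weights, the balancing user satisfies $\operatorname{Var}\langle a,\xi\rangle\le(d/\lambda)V(a)$.

*Proof.* Fix $t$, condition on the days before $t$, and let $U=\sum_{s\ge t}a_s\xi_s$. Each $a_s\xi_s$ equals $|a_s|$ with probability at least $\lambda$ given the past. Coupling day by day shows that $U$ stochastically dominates $W_t$. So does $-U$. If the mean $m$ of $U$ is nonpositive, then $(U-m)^2\ge U_+^2$. Otherwise $(U-m)^2\ge(-U)_+^2$. The conditional variance is therefore at least $\mathbb E[(W_t)_+^2]$, and so is the unconditional variance.

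For the balancing user, $|R_t|=\big||R_{t-1}|+a_tY_t\big|$. The inner expression is at least $-a_t$, so it is positive whenever $|R_t|>a_t$. Let $\tau$ be the last day with $|R_\tau|\le a_\tau$, which exists because $|R_1|=a_1$. Then
$$|R_d|=|R_\tau|+W_{\tau+1}\le a_\tau+W_{\tau+1}.$$
Hence $R_d^2\le\sum_t(a_t+W_{t+1})_+^2$. Finally, conditioning on $Y_t=1$ gives $\lambda\,\mathbb E[(a_t+W_{t+1})_+^2]\le\mathbb E[(W_t)_+^2]$. ∎

To estimate $V(a)$, define
$$g(x)=-\ln\mathbb E\,e^{xY_1},\qquad x_0=\ln\tfrac{1-\lambda}{\lambda},\qquad G=\ln\tfrac1\lambda,\qquad K=\tfrac{2d}{\lambda}.$$
The function $g$ is concave, vanishes at $0$ and $x_0$, and is positive exactly between them. It satisfies $g(x)\le\min(x,G-x)$ for $x\ge0$. By (1), $\Gamma=\int_0^\infty g(x)_+\,dx/x$. For $u>0$, let
$$\Psi_t(u)=2\ln u+\sum_{s\ge t}g(u|a_s|).$$
This is a concave function of $u$, and $e^{-\Psi_t(u)}=u^{-2}\,\mathbb E\,e^{uW_t}$. The next lemma says that the corresponding Chernoff bound loses only a polynomial factor, whatever the weights.

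**Lemma 2.** For all $u>0$, $\mathbb E[(W_t)_+^2]\le e^{-\Psi_t(u)}$. If $(a_t,\dots,a_d)\ne0$, then $\Psi_t$ has a maximizer $u_t$, and
$$\mathbb E[(W_t)_+^2]\ge K^{-10}e^{-\Psi_t(u_t)},\qquad u_t\sum_{s\ge t}|a_s|\le K.$$

*Proof.* The upper bound follows from $x_+^2\le e^x$. A maximizer exists because $\Psi_t\to-\infty$ at $0$ and at $\infty$.

Put $b_s=u_t|a_s|$ and $Z=\sum_{s\ge t}b_sY_s$. Let $\tilde{\mathbb P}$ be the law with density $e^Z/\mathbb E\,e^Z$. Then
$$\mathbb E[(W_t)_+^2]=e^{-\Psi_t(u_t)}\ \tilde{\mathbb E}\big[Z_+^2e^{-Z}\big].\tag{3}$$
Under $\tilde{\mathbb P}$ the signs are independent, with $q_s:=\tilde{\mathbb P}[Y_s=-1]\le e^{-2b_s}/\lambda$. The equation $\Psi_t'(u_t)=0$ says that $\tilde{\mathbb E}Z=2$. Therefore
$$\sum_sb_s=2+\sum_s2b_sq_s\le2+d/\lambda\le K,$$
which is the last claim.

The variance of $Z$ under $\tilde{\mathbb P}$ is at most $\sum_s4b_s^2q_s\le d/\lambda$. By Cantelli's inequality, each of the events $Z\le3$ and $Z\ge1$ has probability at least $1/(1+d/\lambda)\ge1/K$.

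Call $s$ *large* if $b_s>2\ln K$. Draw two independent sign sequences from $\tilde{\mathbb P}$. They disagree at some large index with probability at most $2dK^{-4}/\lambda=K^{-3}$. So with probability at least $K^{-2}/2$, the first has $Z\le3$, the second has $Z\ge1$, and they agree at all large indices.

Turn the first sequence into the second, one coordinate at a time. On the event just described, each step changes $Z$ by at most $4\ln K$. The first hybrid with $Z\ge1$ therefore has $Z\in[1,3+4\ln K]$. There are at most $d+1\le K$ hybrids, and each has law $\tilde{\mathbb P}$. Thus
$$\tilde{\mathbb P}\big[1\le Z\le3+4\ln K\big]\ge K^{-3}/2.$$
The tilted expectation in (3) is then at least $K^{-7}/(2e^3)$. This exceeds $K^{-10}$ because $K>4$. ∎

### 2.3 The least variance

Let $v_d$ be the minimum of $\operatorname{Var}\langle a,X\rangle$ over unpredictable $X\in\{0,1\}^d$ and $a\in\mathbb R^d$ with $\|a\|_1=1$. Padding with fair coins and zero weights shows that $v_d$ is nonincreasing.

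**Theorem 1.** For all $d\ge1$,
$$c\,d^{-13}e^{-2\sqrt{\Gamma d}}\le v_d\le C\,d\,e^{-2\sqrt{\Gamma d}}.$$
Moreover, the weights $a^*_t=e^{\sqrt{\Gamma(d-t+1)}}$ satisfy $V(a^*)\le C$, so their balancing user has $\operatorname{Var}\langle a^*,X\rangle\le Cd$.

*Proof.* We begin with the lower bound. The idea is that a small variance requires many weights at every scale, while each weight supplies a total of only $\Gamma$ across all scales.

Let $\|a\|_1=1$ and $L=-\ln(K^{10}V(a))$. Lemma 2 gives points $u_t$ with $\Psi_t(u_t)\ge L$, and $u_1\le K$. If all weights from day $t$ onward vanish, in particular for $t=d+1$, we take $u_t=e^{L/2}$. This also satisfies $\Psi_t(u_t)\ge L$.

Since $\Psi_{t+1}\ge\Psi_t-G$, the function $\Psi_{t+1}$ is at least $L-G$ at both $u_t$ and $u_{t+1}$. By concavity, it is at least $L-G$ between them. These intervals form a chain from $u_1$ to $e^{L/2}$.

Set $y_0=\ln K$ and $y_1=(L-G)/2$, and suppose that $y_1>y_0$. For each $y\in[y_0,y_1]$, the point $e^y$ lies in one of the intervals, so
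$$\sum_{s=1}^dg(e^y|a_s|)_+\ge2(y_1-y).$$
Integrate over $[y_0,y_1]$. Each term on the left contributes at most $\Gamma$, so $\Gamma d\ge(y_1-y_0)^2$. Whether or not $y_1>y_0$, we conclude that
$$L\le2\sqrt{\Gamma d}+2\ln K+G\le2\sqrt{\Gamma d}+3\ln K.$$
Thus $V(a)\ge K^{-13}e^{-2\sqrt{\Gamma d}}$. By Lemma 1, $\operatorname{Var}\langle a,X\rangle\ge V(a)/4$.

We now bound $V(a^*)$. For $y\ge0$, let $\phi(y)=g(x_0e^{-y})$. This function is unimodal, has integral $\Gamma$, and satisfies $0\le\phi(y)\le\min(G,x_0e^{-y})$. Fix $t$, and put $k=d-t+1$, $z=\sqrt{\Gamma k}$ and $u=x_0e^{-z}$. Then
$$\Psi_t(u)=2\ln x_0-2z+\sum_{j=1}^k\phi\big(z-\sqrt{\Gamma j}\big).$$
For a nonnegative unimodal function, such a sum falls short of the integral over $[0,k]$ by at most the function's maximum. Substituting $y=z-\sqrt{\Gamma s}$ gives
$$\int_0^k\phi\big(z-\sqrt{\Gamma s}\big)\,ds=\frac2\Gamma\int_0^z(z-y)\phi(y)\,dy\ge\frac2\Gamma\int_0^\infty(z-y)\phi(y)\,dy\ge2z-\frac{2x_0}\Gamma.$$
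So $\Psi_t(u)\ge2\ln x_0-G-2x_0/\Gamma$, and Lemma 2 gives $V(a^*)\le C$. Lemma 1 then bounds the variance. The upper bound on $v_d$ follows from $\|a^*\|_1\ge e^{\sqrt{\Gamma d}}$. ∎

Since $\|a\|_2\le\|a\|_1\le\sqrt d\,\|a\|_2$, the least possible eigenvalue of the covariance matrix of a Santha–Vazirani source is also $e^{-2\sqrt{\Gamma d}+O(\log d)}$.

## 3 Repeated counting queries

Theorem 1 concerns only linear statistics. An attacker could also exploit arithmetic structure in the counts, such as parities. In this section we show that no attack gains more than a factor polynomial in $d$.

### 3.1 Privacy before the horizon

We proceed in three steps. We transfer the variance bound to characters of $\mathbb Z^d$, deduce a constant total variation bound for a block of users, and amplify this bound across blocks. For a complex random variable, $\operatorname{Var}Z$ means $\mathbb E|Z-\mathbb EZ|^2$.

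**Lemma 3.** For every unpredictable $X$, every $\omega\in[-\pi,\pi]^d$ and every $w\in\{-1,0,1\}^d$,
$$\operatorname{Var}e^{\mathrm i\langle\omega,X\rangle}\ge\frac{v_d}{25}\,\big|e^{\mathrm i\langle\omega,w\rangle}-1\big|^2.$$

*Proof.* Let $t$ be the largest index with $\sum_{s\ge t}|\omega_s|\ge1$, or $t=1$ if there is none. Put $\rho=\sum_{s\ge t}|\omega_s|$. In both cases, $\rho\le\pi+1$ and $|e^{\mathrm i\langle\omega,w\rangle}-1|\le2\rho$.

Condition on the days before $t$. The remaining history is unpredictable, so $U=\sum_{s\ge t}\omega_sX_s$ has variance at least $v_d\rho^2$. A conditionally independent copy $U'$ satisfies $|U-U'|\le\pi+1$. For $|x|\le\pi+1$ we have $|e^{\mathrm ix}-1|\ge\frac25|x|$. Hence
$$\operatorname{Var}e^{\mathrm iU}=\tfrac12\,\mathbb E\big|e^{\mathrm iU}-e^{\mathrm iU'}\big|^2\ge\tfrac4{25}\operatorname{Var}U\ge\tfrac4{25}v_d\rho^2.$$
The unconditional variance is at least the average conditional variance. ∎

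**Lemma 4.** Let $S$ be the sum of $N$ independent unpredictable histories. For all $w\in\{-1,0,1\}^d$,
$$\mathrm{TV}(S,S+w)\le5\sqrt{\frac{d\ln(N+1)}{v_dN}}.$$

*Proof.* The histories are independent, so their mutual informations with $S$ sum to at most the entropy of $S$. This entropy is at most $d\ln(N+1)$. Some history $X$ therefore has $I(X;S)\le d\ln(N+1)/N$.

Let $f$ and $\bar f$ be the square roots of the probability mass functions of $S-X$ and $S$. Write $f_x=f(\cdot-x)$. Given $X=x$, the sum $S$ has mass function $f_x^2$. Using $\mathrm{KL}\ge h^2$, and the fact that the mean minimizes expected squared distance,
$$I(X;S)\ge\mathbb E\|f_X-\bar f\|_2^2\ge\mathbb E\|f_X-\mathbb Ef_X\|_2^2.$$
By Plancherel's identity and Lemma 3, the right side equals
$$\int_{[-\pi,\pi]^d}\operatorname{Var}\big(e^{\mathrm i\langle\omega,X\rangle}\big)\,|\hat f(\omega)|^2\frac{d\omega}{(2\pi)^d}\ \ge\ \frac{v_d}{25}\,\|f_w-f\|_2^2.$$
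Finally, $\mathrm{TV}(S,S+w)\le\mathrm{TV}(S-X,S-X+w)\le\|f_w-f\|_2$. ∎

**Lemma 5.** Let $\varepsilon,\delta\in(0,1]$ and $m\ge128\ln(2/\delta)/\varepsilon^2$. Suppose that $S_1,\dots,S_m\in\mathbb Z^d$ are independent and that $\mathrm{TV}(S_j,S_j+w)\le1/2$ for each $j$. Then $\sum_jS_j\approx_{\varepsilon,\delta}\sum_jS_j+w$.

*Proof.* Let $p$ be the mass function of $S_j$. The function $\mu(z)=\min(p(z),p(z+w))$ has total mass at least $1/2$. Let $Z_j$ have law $\mu/\|\mu\|_1$. We have
$$\frac{\mu(z)+\mu(z-w)}{4\|\mu\|_1}\le p(z).$$
So we can sample $S_j$ as $Z_j+w$ with probability $1/4$ (heads), as $Z_j$ with probability $1/4$ (tails), and from a residual law otherwise.

Let $A$ and $A'$ count heads and tails. Reveal to the attacker which indices are residual, their values, and all the $Z_j$. It remains for her to distinguish $A$ from $A+1$, where $A$ is binomial with success probability $1/2$ and a known number $A+A'$ of trials. The likelihood ratio in favor of the true hypothesis is $(A'+1)/A$ in one case and $(A+1)/A'$ in the other. These two ratios have the same law.

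By Hoeffding's inequality, $A\ge\frac m4(1-\frac\varepsilon4)$ and $A'\le\frac m4(1+\frac\varepsilon4)$, except with probability at most $2e^{-m\varepsilon^2/128}\le\delta$. Since $4/m\le\varepsilon/4$, these bounds give
$$\frac{A'+1}A\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le1+\varepsilon\le e^\varepsilon.\qquad∎$$

**Theorem 2.** Let $\varepsilon,\delta\in(0,1]$. The counts $\mathcal M_d$ are $(\varepsilon,\delta)$-private whenever
$$n\ge C\,d^{15}\,e^{2\sqrt{\Gamma d}}\ \frac{\ln(2/\delta)}{\varepsilon^2}.$$
If this inequality holds with some $j\le d$ in place of $d$, the same guarantee holds for any two histories that differ only in the last $j$ days.

*Proof.* Let $Q=100d/v_d\ge400$ and $N=\lceil2Q\ln Q\rceil$. Then $N+1\le Q^2$, so $Q\ln(N+1)\le N$. By Lemma 4, the sum of any block of $N$ users is within total variation distance $1/2$ of its shift by $w$. Theorem 1 gives $N\le Cd^{15}e^{2\sqrt{\Gamma d}}$.

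Apply Lemma 5 to $\lceil128\ln(2/\delta)/\varepsilon^2\rceil$ disjoint blocks. Adding the remaining users is post-processing.

For the last claim, reveal the crowd's first $d-j$ days. Given these, the remaining histories are independent and unpredictable, so the first claim applies to them. ∎

### 3.2 An attack after the horizon

**Theorem 3.** Let the crowd consist of $n$ balancing users with weights $a^*$.

1. Two histories $x,x'$ of the target can be distinguished with error at most $Cnd/\langle a^*,x-x'\rangle^2$ under each hypothesis. If they differ only on day $d-j+1$, this error is at most $Cnd\,e^{-2\sqrt{\Gamma j}}$.
2. If $\mathcal M_d$ is $(\varepsilon,\delta)$-private with $\varepsilon,\delta\in(0,1]$, then
$$n\ge\frac cd\,e^{2\sqrt{\Gamma d}}\ \frac{1}{\varepsilon^2}\ln\frac{\varepsilon}{44\delta}.$$

*Proof.* The attacker subtracts the known records and takes the inner product with $a^*$. The crowd's contribution has a known mean and, by Theorem 1, variance at most $Cnd$. Chebyshev's inequality gives the first claim.

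For the second, we may assume that $44\delta<\varepsilon$. Let $T=\langle a^*,S-\frac n2\mathbf 1\rangle/\|a^*\|_1$. This is a sum of $n$ independent symmetric terms, each bounded by $1/2$ and with variance $v\le Cd\,e^{-2\sqrt{\Gamma d}}$.

Privacy for $w=\mathbf 1$ gives $T\approx_{\varepsilon,\delta}T+1$. So $F(k)=\mathbb P[T\ge k]$ satisfies $F(k)\le e^\varepsilon F(k+1)+\delta$. Iterating,
$$\tfrac12\le F(0)\le e^{k\varepsilon}\big(F(k)+\delta/\varepsilon\big).$$
For $k=\lfloor\varepsilon^{-1}\ln\frac\varepsilon{4\delta}\rfloor$, this yields $F(k)\ge e^{-k\varepsilon}/4$.

On the other hand, $e^y\le1+y+y^2$ for $|y|\le1$, so
$$F(k)\le e^{-2k\varepsilon}\,\mathbb E\,e^{2\varepsilon T}\le e^{4\varepsilon^2nv-2k\varepsilon}.$$
Comparing the two bounds gives $4\varepsilon^2nv\ge k\varepsilon-\ln4\ge\ln\frac\varepsilon{44\delta}$. ∎

**Remark.** The attack relies on the target behaving differently from the crowd. If all $n+1$ users have the same law, the entropy bound in the proof of Lemma 4 shows that the counts reveal little about the target on average. The exposed histories are not rare, however. The first $\lfloor\sqrt d\rfloor$ weights are within a constant factor of $a_1^*$. By the Erdős–Littlewood–Offord inequality, all but an $O(d^{-1/4})$ fraction of pairs $x,x'$ have $|\langle a^*,x-x'\rangle|\ge e^{\sqrt{\Gamma d}}$.

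### 3.3 The horizon

**Corollary 1.** For large $n$, let
$$d_-=\left\lfloor\frac{(\ln n-35\ln\ln n)^2}{4\Gamma}\right\rfloor,\qquad d_+=\left\lceil\frac{(\ln n+35\ln\ln n)^2}{4\Gamma}\right\rceil.$$
For $d\le d_-$, the counts are $(1/\ln n,\ n^{-\ln n})$-private. For $d\ge d_+$, there is a crowd for which any two histories differing only on the first day can be distinguished with error $o(1)$. In particular, for fixed $\varepsilon>0$ and $\delta\in(0,1)$, the horizon is
$$\frac{(\ln n)^2}{4\Gamma}+O(\ln n\,\ln\ln n).$$

*Proof.* At $d_-$, Theorem 2 requires only $O(n\ln^{30-35+2+2}n)=o(n)$ users. At $d_+$, the error in Theorem 3 is $O(\ln^{-33}n)$. For larger $d$, append fair coins to the crowd's histories and ignore the later counts. Conclude with (2). ∎

The leak is retroactive. Suppose that $d=n^{o(1)}$ days are published. By Theorem 2, the last $d_-$ days are always protected. By Theorem 3, there is one crowd for which every bit older than $(1+o(1))d_+$ days is exposed to an attacker who knows the rest of the target's history. Expiration of privacy has been proposed as a deliberate relaxation of DP [AHP+24]. Here it follows from the assumption itself.

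## 4 Extending the horizon

A publisher who needs more days can assume more about the users, or can change the mechanism. We consider both options. Horizons are stated for fixed $\varepsilon>0$ and $\delta\in(0,1)$.

### 4.1 Stronger assumptions

A history is *two-sided unpredictable* if each bit equals 1 with probability in $[\lambda,1-\lambda]$ given all its other bits. An unpredictable history has *memory $r$* if the law of $X_t$ given the past depends only on $t$ and the preceding $r$ bits. Both positive results below use the following standard estimate.

**Lemma 6.** If $U$ is a sum of $N$ independent bits with means in $[\kappa,1-\kappa]$, then $h^2(U,U+1)\le1/(\kappa N)$.

*Proof.* As in [DMKB19, Theorem 3], sample each bit as a fair coin with probability $2\kappa$, and from a residual law otherwise. Condition on which bits are fair coins, say $J$ of them, and on the values of the others. If $p$ is the mass function of $\mathrm{Bin}(J,1/2)$, the squared distance is at most
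$$\sum_k\frac{(p_k-p_{k-1})^2}{p_k+p_{k-1}}=\frac2{J+1}.$$
Now use convexity and $\mathbb E\frac1{J+1}\le\frac1{2\kappa(N+1)}$. ∎

**Theorem 4.** For two-sided unpredictable histories, the horizon is $\Theta(\sqrt n)$.

*Proof.* Let $S$ be the sum of a block of $N$ users, and let $e_t$ be the $t$-th unit vector. Conditioning on all days except $t$, Lemma 6 gives $\mathrm{TV}(S,S+e_t)\le1/\sqrt{\lambda N}$. By the triangle inequality, $\mathrm{TV}(S,S+w)\le d/\sqrt{\lambda N}$. So Lemma 5 applies with blocks of size $\lceil4d^2/\lambda\rceil$.

Conversely, give each user the law proportional to $\exp(-\frac{x_0}2|\sum_t\xi_t|)$. Flipping one bit changes this weight by a factor of at most $e^{x_0}=(1-\lambda)/\lambda$, so the law is two-sided unpredictable. Binomial coefficients peak at the center, so $\mathbb P[\sum_t\xi_t=s]\le e^{-x_0(|s|-1)/2}$. The crowd's total over all days therefore has variance at most $Cn$. This total distinguishes the all-ones history from the all-zeros history with error at most $Cn/d^2$. ∎

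Short memory helps more, but the benefit disappears once the memory is logarithmic. At that point a user can store her balance in her own recent behavior.

**Theorem 5.** Consider unpredictable histories with memory $r$.

1. For $\varepsilon\le1$, the counts are private if $n\ge C(r+1)\lambda^{-r}d\ln(2/\delta)/\varepsilon^2$. For fixed $r$, the horizon is $\Theta(n)$.
2. If $r\ge C\ln n$, the horizon lies between $d_-$ and $(1+C\ln n/r)\,d_+$ for large $n$.

*Proof.* For the first claim, split the days into residue classes $T_0,\dots,T_r$ modulo $r+1$. The mass function of a history is a product of transition probabilities, each involving at most $r+1$ consecutive days. Given the bits outside $T_j$, the bits inside $T_j$ are therefore independent. Each appears in at most $r+1$ factors, so it takes either value with conditional probability at least
$$\frac{\lambda^{r+1}}{\lambda^{r+1}+(1-\lambda)^{r+1}}\ge\lambda^{r+1}.$$
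For a block of $N$ users, apply Lemma 6 and subadditivity within each class, and the triangle inequality across classes:
$$\mathrm{TV}(S,S+w)\le\sum_{j=0}^r\sqrt{\frac{|T_j|}{\lambda^{r+1}N}}\le\sqrt{\frac{(r+1)d}{\lambda^{r+1}N}}.$$
Lemma 5 gives privacy. Conversely, a crowd of fair coins has a total with variance $nd/4$. So the all-ones and all-zeros histories can be distinguished with error at most $n/d$.

For the second claim, the lower bound is Corollary 1. For the upper bound, take $d_+$ days and the integer weights $a_t=\lceil a_t^*\rceil$. Rounding changes each $W_t$ by at most $d_+$, so $V(a)\le Cd_+^2$. By Lemma 1 and Chebyshev's inequality, a crowd of balancing users with these weights exposes the first day with error at most $Cnd_+^3e^{-2\sqrt{\Gamma d_+}}=o(1)$. Their balances are integers in $[-n,n]$, because $\|a\|_1=n^{1/2+o(1)}$.

Choose $\ell=\Theta(\ln n)$ large enough that $(2n+1)e^{-(1-2\lambda)^2\ell/8}\le n^{-2}$. A Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of $\{0,1\}^\ell$. We can therefore greedily assign to each integer in $[-n,n]$ a codeword, with pairwise distances at least $\ell/4$. If each bit of a codeword is flipped independently with probability $\lambda$, nearest-codeword decoding fails with probability at most $n^{-2}$, by Hoeffding's inequality.

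Suppose that $r\ge3\ell$. Each user alternates between two kinds of periods until she has completed $d_+$ working days.

- In a *working period* of $r-2\ell$ days, she follows the balancing rule. She starts from the balance decoded from the preceding storage period, or from zero in the first period.
- In a *storage period* of $\ell$ days, she emits the codeword of her balance, clipped to $[-n,n]$. She flips each bit independently with probability $\lambda$.

This history is unpredictable and has memory $r$. With probability at least $1-d_+/n$, no user in the crowd makes a decoding error. So the crowd's working days are within total variation distance $o(1)$ of those of a balancing crowd. The attacker ignores the storage days and succeeds as before. The total number of days is at most $d_+(1+\frac\ell{r-2\ell})\le d_+(1+3\ell/r)$. ∎

### 4.2 Noisy mechanisms

We return to the assumption of Definition 2. One might hope to combine the crowd's randomness with a little added noise, or to suppress unusual records. The next result limits all such approaches against an active attacker. A mechanism has *error $\alpha$* if, on every database, it estimates each count with expected absolute error at most $\alpha$.

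**Theorem 6.** Let $n$ be large and $q=\lfloor d/d_+\rfloor$. Suppose that some mechanism on $n+k$ histories is $(\Theta_{n,d},\varepsilon,\delta)$-APKDP and has error $\alpha$. Then there is an $(\varepsilon,\delta)$-DP mechanism with error $\alpha+1$ for the $q$ counts of $k$ records in $\{0,1\}^q$.

*Proof.* Divide the days into $q$ periods of length $d_+$. Turn each input record into a history by repeating its $j$-th bit throughout period $j$, with zeros on leftover days. Add $n$ simulated users. Each behaves as a fresh balancing user in every period, with the weights $a^*$ for $d_+$ days, and uses fair coins on leftover days.

Run the given mechanism on this database. The result is $(\varepsilon,\delta)$-DP in the $k$ inputs. Indeed, Definition 1 applies with the simulated users as the crowd and the $k-1$ unchanged inputs as background knowledge.

In each period, average the estimates with weights $a^*/\|a^*\|_1$ and subtract $n/2$. With exact counts, this would return the desired count plus a centered term of variance at most $Cnd_+e^{-2\sqrt{\Gamma d_+}}\le1$. The mechanism adds expected error at most $\alpha$. ∎

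Lower bounds for DP now transfer. Steinke and Ullman [SU15, Theorem 3.1] prove the following for large $k$ and $2^{-\Omega(k)}\le\delta\le k^{-1-\Omega(1)}$: a $(1,\delta)$-DP mechanism with error $k/20$ on $q$ counts of $k$ records requires $q=O(k^2/\ln(1/\delta))$.

**Corollary 2.** Let $n$ be large and $\ln^4n\le d\le n^2$. Every $(\Theta_{n,d},1,n^{-2})$-APKDP mechanism on $2n$ histories has error $\Omega(\sqrt{d/\ln n})$.

*Proof.* Take $k=\lfloor c\sqrt{q\ln n}\rfloor$ with $c$ small. Then $k\le n$ and $k/\ln n\to\infty$. Fix $n-k$ records to zero and apply Theorem 6. The cited bound forces $\alpha+1>k/20$. ∎

With the same parameters, the Gaussian mechanism has error $O(\sqrt{d\ln n})$ and needs no assumption on the data. In this range, being unsure about half of the database improves the best possible accuracy by a factor of at most $O(\ln n)$.

## 5 Conclusion

A daily floor on the attacker's uncertainty protects exact counts for $(1+o(1))(\ln n)^2/(4\Gamma)$ days, and cannot guarantee more. The cause is that users can cancel their own randomness over time, at a rate that we determined. Guarantees over longer periods need a further assumption, such as two-sided uncertainty or short memory, or else nearly as much noise as ordinary DP.

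Our bounds are asymptotic. We did not optimize the factor $d^{15}$, and it is too large to certify deployments of realistic size. The attack uses a worst-case crowd, so it shows what the assumption fails to exclude and makes no claim about real users. Reducing the polynomial factor and locating the transition at memory $r=\Theta(\log n)$ remain open.
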